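# A Short Proof that $m+1$ Scenarios Suffice for Linear Decision Rules Whenever Finitely Many Do

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider a linear two-stage robust optimization problem with $m$ constraints whose right hand sides depend affinely on a parameter in a compact convex set. A theorem of Hadjiyiannis, Goulart and Kuhn states that at most $m+1$ scenarios, computable from a dual solution, reproduce the value of the best linear decision rule (LDR). Its proof assumes a Karush–Kuhn–Tucker (KKT) point and compares two KKT systems. We replace this comparison by one chain of inequalities. If a strictly feasible LDR exists, we obtain the required dual solution from the point of least norm in a compact convex set, without any duality or minimax theorem. Linear programming duality extends the result to every instance in which some finite scenario set reproduces the value, including all instances with polytopic uncertainty. An example on the unit disc shows that such a set need not exist. The theorem therefore needs a hypothesis, and our proof covers exactly the instances for which its conclusion is true.**

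## I. Introduction

Robust optimization seeks decisions that perform well for every parameter value in a given uncertainty set [1]. In two-stage problems, some decisions may depend on the observed parameters. Optimizing over all such dependencies is intractable in general, and a common remedy is to admit only *linear decision rules* (LDRs) [2]. The resulting loss can be bounded over a class of problems [3] or for one instance at a time [4].

Hadjiyiannis, Goulart and Kuhn [5] obtain instance-wise bounds by solving the two-stage problem on a small *critical set* of scenarios. Their method rests on [5, Theorem 4.4]: for a problem with $m$ constraints, the dual of the LDR problem supplies at most $m+1$ scenarios on which the LDR problem keeps its optimal value. The proof starts from a KKT point, whose existence is assumed. It then derives the KKT system of the scenario problem and transfers the point to that system.

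The idea of assigning one scenario to each constraint also appears in the "primal worst equals dual best" principle of Beck and Ben-Tal [6], which combines Lagrangian duality with a minimax interchange. Convex formulations and extensions are given in [7], [8], and closed cone conditions for such duality in [9]. The closest recent work is due to Leclère [10], who fixes the first-stage decision and builds on [11]. His Lemma 5 bounds the cost of an LDR by a weighted sum of constraints, each evaluated at its own scenario. His Proposition 6 shows that the supremum of these bounds is the LDR value, and that it is attained, when finite, for polytopes or under complete recourse. That proposition uses linear programming duality, inner approximation by polytopes, removal of certain constraints and a compactness argument.

In this paper we prove the critical set theorem in three short steps.

1. One chain of inequalities turns a dual solution into a critical set. This step alone replaces the whole proof in [5]. It needs no primal optimizer, no complementarity conditions and no multipliers for the scenario problem.
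2. If any finite scenario set reproduces a finite LDR value, then summing its multipliers constraint by constraint gives the required dual solution.
3. Under strict feasibility, which includes complete recourse, one nearest-point argument gives that solution for any compact convex uncertainty set.

The tools are not new. The first step is weak duality, as in [10, Lemma 5]. The second uses the first-moment substitution of [5, Section II], as [10] does for polytopes. The third adapts the classical nearest-point proof of Gordan's theorem of the alternative [12]. The saving over [5] lies in the first step. The saving over the routes through [6] and [10] lies in the third, which uses no duality theorem, minimax theorem or approximation.

We also show that the statement printed in [5], which has no regularity hypothesis, is false. The exactness claims in Theorems 3.2 and 4.2 of [5] fail as well, and we give a counterexample to both.

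Section II fixes the model and its dual. Section III states and proves the theorem, and Section IV presents the counterexamples.

*Notation:* A star marks the optimal value of a problem, which is $+\infty$ for an infeasible minimization problem. We write $A^{(i)}$ for row $i$ of a matrix $A$ and set $e_0=(1,0,\dots,0)^\top\in\mathbb R^{k+1}$. The symbol $\equiv$ denotes equality for all values of the decision variables.

## II. Problem Statement

The two-stage problem of [5] is

$$
\begin{array}{ll}
\inf & c^\top x+\sup_{\xi\in\Xi}d^\top y(\xi)\\
\text{s.t.} & Ax+By(\xi)\le C\xi\quad\forall\xi\in\Xi .
\end{array}\tag{$\mathscr P$}
$$

It has $m$ constraints, and its decisions are a vector $x\in\mathbb R^{n_1}$ and a continuous function $y:\mathbb R^{k+1}\to\mathbb R^{n_2}$. As in [5], the value $\mathscr P^*$ is finite and

$$\Xi=\{\xi\in\mathscr K: e_0^\top\xi=1\}$$

is non-empty and bounded, where $\mathscr K\subseteq\mathbb R^{k+1}$ is a proper cone. Thus $\Xi$ is compact and convex.

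*Remark 1:* Every nonzero $\eta\in\mathscr K$ satisfies $e_0^\top\eta>0$ and is therefore a positive multiple of a point of $\Xi$. Otherwise, take any $\xi\in\Xi$. The vector $\eta-(e_0^\top\eta)\xi$ would lie in $\mathscr K$, be orthogonal to $e_0$, and be nonzero because $\mathscr K$ is pointed. Then $\Xi$ would contain a ray in that direction.

An LDR has the form $y(\xi)=Y\xi$. Write $z=(x,Y)$ and define

$$
\begin{aligned}
g_0(z,\xi)&:=\big(c^\top x\,e_0^\top+d^\top Y\big)\xi,\\
g_i(z,\xi)&:=\big(A^{(i)}x\,e_0^\top+B^{(i)}Y-C^{(i)}\big)\xi,\qquad i=1,\dots,m .
\end{aligned}
$$

These functions are affine in $z$ and linear in $\xi$. The LDR problem on a non-empty scenario set $Z\subseteq\Xi$ is

$$
\begin{array}{ll}
\inf & \sup_{\xi\in Z}g_0(z,\xi)\\
\text{s.t.} & g_i(z,\xi)\le0\quad\forall\xi\in Z,\ i=1,\dots,m .
\end{array}\tag{$\mathscr U(Z)$}
$$

Put $\mathscr U:=\mathscr U(\Xi)$. Clearly $\mathscr U^*(Z)\le\mathscr U^*$ and $\mathscr P^*\le\mathscr U^*$, so $\mathscr U^*$ is finite whenever $\mathscr U$ is feasible. We call $Z$ *exact* if $\mathscr U^*(Z)=\mathscr U^*$. We call $\mathscr U$ *strictly feasible* if some $\bar z$ satisfies $g_i(\bar z,\xi)<0$ for all $\xi\in\Xi$ and $i\ge1$.

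### The dual problem

For $\lambda=(\lambda_0,\dots,\lambda_m)\in\mathscr K^{m+1}$, let

$$L(z,\lambda):=\sum_{i=0}^m g_i(z,\lambda_i).$$

The dual of $\mathscr U$ looks for multipliers that make $z$ cancel from this sum:

$$
\sup\big\{\gamma\;:\;\lambda\in\mathscr K^{m+1},\ \ e_0^\top\lambda_0=1,\ \ L(\cdot,\lambda)\equiv\gamma\big\}.\tag{$\mathscr D$}
$$

This is the conic dual used in [5]. Indeed, with $\Lambda=[\lambda_1\cdots\lambda_m]$, comparing coefficients turns the identity $L(\cdot,\lambda)\equiv\gamma$ into

$$c^\top+e_0^\top\Lambda A=0,\qquad \lambda_0d^\top+\Lambda B=0,\qquad \gamma=-\operatorname{tr}(C\Lambda).$$

Hence $\mathscr D$ is a linear or second-order cone program of polynomial size when $\mathscr K$ is described by constraints of the respective type.

## III. The Critical Set

Following [5], we associate with each $\lambda$ that is feasible in $\mathscr D$ the set

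$$\Delta(\lambda):=\big\{\lambda_i/e_0^\top\lambda_i\;:\;\lambda_i\neq0,\ i=0,\dots,m\big\}.$$

It has at most $m+1$ elements, contains $\lambda_0$, and lies in $\Xi$ by Remark 1. Computing it from $\lambda$ takes at most $m+1$ rescalings.

**Theorem 3.1 (Critical set):** Assume that $\mathscr U$ is feasible.

i) If $\lambda$ is feasible in $\mathscr D$ with value $\gamma$, then $\gamma\le\mathscr U^*(\Delta(\lambda))\le\mathscr U^*$. In particular, $\Delta(\lambda)$ is exact if $\gamma=\mathscr U^*$.

ii) If some finite set is exact, as is the case when $\Xi$ is a polytope, then $\mathscr D$ attains the value $\mathscr U^*$.

iii) If $\mathscr U$ is strictly feasible, then $\mathscr D$ attains the value $\mathscr U^*$.

Thus, in cases ii) and iii), problem $\mathscr D$ is solvable and each of its optimal solutions yields an exact set of at most $m+1$ scenarios.

*Proof:* i) Let $z$ be feasible in $\mathscr U(\Delta(\lambda))$. Each $\lambda_i$ is a nonnegative multiple of a point of $\Delta(\lambda)$, so $g_i(z,\lambda_i)\le0$ for $i\ge1$. Therefore

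$$\max_{\xi\in\Delta(\lambda)}g_0(z,\xi)\;\ge\;g_0(z,\lambda_0)\;\ge\;L(z,\lambda)\;=\;\gamma .$$

This proves the lower bound. The upper bound holds because $\Delta(\lambda)\subseteq\Xi$.

ii) We use linear programming duality in the following form [13, Chapter 7]. If an affine function $\varphi$ has a finite infimum $\gamma$ subject to finitely many affine constraints $a_j\le0$, then $\varphi+\sum_j\mu_ja_j\equiv\gamma$ for some $\mu_j\ge0$.

Let $Z$ be finite and exact, and write $\mathscr U(Z)$ with an epigraph variable $t$. We obtain weights $\mu_{i\xi}\ge0$ with

$$t+\sum_{\xi\in Z}\mu_{0\xi}\big(g_0(z,\xi)-t\big)+\sum_{i=1}^m\sum_{\xi\in Z}\mu_{i\xi}\,g_i(z,\xi)\equiv\mathscr U^* .$$

Set $\lambda_i:=\sum_{\xi\in Z}\mu_{i\xi}\,\xi\in\mathscr K$. The coefficient of $t$ gives $e_0^\top\lambda_0=1$, and linearity in $\xi$ then gives $L(\cdot,\lambda)\equiv\mathscr U^*$. Linearity in $\xi$ also shows that the vertex set of a polytope $\Xi$ is exact.

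iii) Identify each affine function $z\mapsto p^\top z+q$ with the vector $(p,q)$. Let $H$ be the set of the functions

$$L(\cdot,\lambda)-\mathscr U^*e_0^\top\lambda_0-\nu,\qquad\text{where}\quad\lambda\in\mathscr K^{m+1},\ \ \nu\ge0,\ \ \nu+\sum_{i=0}^me_0^\top\lambda_i=1. \tag{1}$$

By Remark 1, the pairs $(\lambda,\nu)$ in (1) form a compact convex set, so their linear image $H$ is compact and convex. It contains the constant $-1$ and, for all $\xi\in\Xi$ and $i\ge1$, the functions $g_0(\cdot,\xi)-\mathscr U^*$ and $g_i(\cdot,\xi)$.

Let $(p,q)$ be the point of least Euclidean norm in $H$, and suppose that it is nonzero. Moving from $(p,q)$ towards any $(p',q')\in H$ cannot decrease the norm, so

$$p^\top p'+qq'\;\ge\;\|p\|^2+q^2\;>\;0 .$$

The choice $(p',q')=(0,-1)$ gives $q<0$. Dividing by $q$ shows that every function in $H$ is negative at $z=p/q$. As $\Xi$ is compact, this $z$ is feasible in $\mathscr U$ with cost below $\mathscr U^*$, a contradiction.

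Hence $0\in H$, that is, $L(\cdot,\lambda)\equiv\mathscr U^*e_0^\top\lambda_0+\nu$ for some pair $(\lambda,\nu)$ in (1). If $\lambda_0=0$, then evaluating at a strictly feasible $\bar z$ gives $\sum_{i\ge1}g_i(\bar z,\lambda_i)=\nu\ge0$. This forces $\lambda=0$ and $\nu=0$, contrary to (1). So $\lambda/e_0^\top\lambda_0$ is feasible in $\mathscr D$ with value at least $\mathscr U^*$, and equality follows from i). ■

*Remark 2:* Part i) contains the result proved in the Appendix of [5], because the multipliers of the KKT point assumed there are feasible in $\mathscr D$ with value $\mathscr U^*$. It also shows that a dual feasible point with value within $\varepsilon$ of $\mathscr U^*$ yields a scenario set that loses at most $\varepsilon$. By i) and ii), a feasible $\mathscr U$ has a finite exact set *if and only if* $\mathscr D$ attains the value $\mathscr U^*$. No weaker hypothesis can therefore give the conclusion.

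*Remark 3:* The same argument treats an infeasible $\mathscr U$. If a finite $Z$ is exact, then $\mathscr U(Z)$ is infeasible. Farkas' lemma [13, Chapter 7] gives weights $\mu_{i\xi}\ge0$ with $\sum_{i\ge1}\sum_{\xi\in Z}\mu_{i\xi}\,g_i(\cdot,\xi)\equiv1$. Summing as in ii) yields $\lambda_1,\dots,\lambda_m\in\mathscr K$ with

$$\sum_{i=1}^m g_i(\cdot,\lambda_i)\equiv1 .$$

Given any solution of this conic system, rescale its nonzero vectors into $\Xi$. No $z$ is feasible on the resulting scenarios, since it would make the sum nonpositive. They thus form an exact set with at most $m$ elements.

The optimality test of [5, Theorem 4.5] follows by the interpolation argument of [3]. Let $\mathscr P(Z)$ denote $\mathscr P$ with $\Xi$ replaced by $Z$.

**Corollary 3.2:** If an exact set $\Delta$ is linearly independent, then $\mathscr P^*(\Delta)=\mathscr P^*=\mathscr U^*$.

*Proof:* Every function on $\Delta$ extends to a linear map. Hence $\mathscr U^*=\mathscr U^*(\Delta)=\mathscr P^*(\Delta)\le\mathscr P^*\le\mathscr U^*$. ■

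## IV. Examples

Both instances below satisfy all standing assumptions of [5], including attainment of $\mathscr P^*$. In both, $\xi=(1,\xi_1,\xi_2)$ and $d=0$.

### A. An Instance with No Finite Exact Set

Let $\Xi$ be the disc $\xi_1^2+\xi_2^2\le1$, and consider

$$
\begin{array}{ll}
\inf & x_1+x_2\\
\text{s.t.} & \xi_1\le y(\xi)\le1,\quad -x_2\le y(\xi)+\xi_2\le x_1\qquad\forall\xi\in\Xi .
\end{array}\tag{2}
$$

The constraints imply $x_1\ge\xi_1+\xi_2$ and $x_2\ge-1-\xi_2$ on $\Xi$, so $x_1\ge\sqrt2$ and $x_2\ge0$. The rule $y(\xi)=\max(\xi_1,-\xi_2)$ attains both bounds. Thus $\mathscr P^*=\sqrt2$.

**Proposition 4.1:** For (2) we have $\mathscr U^*=2$, whereas $\mathscr U^*(Z)<2$ for every finite $Z\subset\Xi$. Hence [5, Theorem 4.4] does not hold without an additional hypothesis.

*Proof:* A feasible LDR equals $1$ at $(\xi_1,\xi_2)=(1,0)$, so this point maximizes it on the unit circle. Its coefficient of $\xi_2$ must therefore vanish, and it takes a common value $\alpha$ at $(0,1)$ and $(0,-1)$. These two scenarios give $x_1\ge\alpha+1$ and $x_2\ge1-\alpha$. The cost is thus at least $2$, which is attained by $y=1$ and $x=(2,0)$.

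Now let $Z$ be finite. Since $\xi_1=1$ implies $\xi_2=0$ on $\Xi$, there is a $\tau\in(0,\tfrac12]$ with $\tau|\xi_2|\le1-\xi_1$ on $Z$. Define

$$y(\xi):=1-\tau\,(1-\xi_1+\tau\xi_2).$$

On $Z$, the term in parentheses lies in $[0,2(1-\xi_1)]$, so $\xi_1\le y(\xi)\le1$. By the Cauchy–Schwarz inequality,

$$\big|y(\xi)+\xi_2-(1-\tau)\big|=\big|\tau\xi_1+(1-\tau^2)\xi_2\big|\le r:=\sqrt{1-\tau^2+\tau^4}<1 .$$

Together with $x=(r+1-\tau,\;r-1+\tau)$, this rule is feasible in $\mathscr U(Z)$ and costs $2r<2$. ■

### B. An Instance with No Tight Single Scenario or Distribution

Theorem 4.2 of [5] implies that some single scenario $\xi$ satisfies $\mathscr P^*(\{\xi\})=\mathscr P^*$. Theorem 3.2 of [5] asserts that $\mathscr L^*(\mathbb P)=\mathscr P^*$ for some distribution $\mathbb P$ on $\Xi$, where

$$
\begin{array}{ll}
\inf & c^\top x+t\\
\text{s.t.} & \mathbb E_{\mathbb P}\big[(d^\top y(\xi)-t)\,\xi^\top\big]\le0\\
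& \mathbb E_{\mathbb P}\big[(Ax+By(\xi)-C\xi)\,\xi^\top\big]\le0
\end{array}\tag{$\mathscr L(\mathbb P)$}
$$

is the dual LDR bound. The argument given there requires an optimal first-stage decision to remain optimal once a single worst-case scenario is fixed. This can fail.

Let $\Xi=\{1\}\times[0,1]^2$, with vertices $v_1,\dots,v_4$. On $\Xi$, each distance $h_j(\xi):=\|\xi-v_j\|_1$ agrees with a linear function of $\xi$. Take $B=0$ and consider

$$
\begin{array}{ll}
\inf & x_1+x_2+x_3+x_4\\
\text{s.t.} & -x_j\le h_j(\xi)\quad\forall\xi\in\Xi,\ j=1,\dots,4 .
\end{array}\tag{3}
$$

**Proposition 4.2:** For (3) we have $\mathscr P^*=0$. However, $\mathscr P^*(\{\xi\})=-4$ for every $\xi\in\Xi$, and $\mathscr L^*(\mathbb P)<0$ for every distribution $\mathbb P$ on $\Xi$.

*Proof:* See the Appendix. ■

Proposition 4.2 concerns only the exactness claims of those two theorems, not the accompanying hardness claims. Theorem 3.1 does apply to (3), and the four vertices form an exact set.

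## Appendix

*Proof of Proposition 4.2.* Each $h_j$ is nonnegative on $\Xi$ and vanishes only at $v_j$, so $x=0$ is optimal and $\mathscr P^*=0$. For a single scenario $\xi$, the optimal value is $-\sum_jh_j(\xi)=-4$.

Fix a distribution $\mathbb P$. If some vertex has probability zero, let $v_j$ be such a vertex. Otherwise choose $j$ arbitrarily. Put $M:=\mathbb E_{\mathbb P}[h_j(\xi)\,\xi\xi^\top]$.

If $Mw=0$, then $\mathbb E_{\mathbb P}[h_j(\xi)(w^\top\xi)^2]=0$, so $w^\top\xi=0$ almost surely outside $v_j$. In the first case, $w^\top\xi=0$ almost surely. In the second case, $w$ is orthogonal to the other three vertices, which span $\mathbb R^3$, and so $w=0$. In both cases $w^\top\mathbb E_{\mathbb P}[\xi]=0$. Since $M$ is symmetric, it follows that $\mathbb E_{\mathbb P}[\xi]=Ma$ for some $a\in\mathbb R^3$.

Choose $\varepsilon>0$ with $\varepsilon\,a^\top\xi\le1$ on $\Xi$. Then

$$\mathbb E_{\mathbb P}\big[(h_j(\xi)-\varepsilon)\,\xi\big]=\mathbb E_{\mathbb P}\big[h_j(\xi)(1-\varepsilon\,a^\top\xi)\,\xi\big]\in\mathscr K\subseteq\mathbb R^3_+ .$$

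Thus $x_j=-\varepsilon$, with all other variables zero, is feasible in $\mathscr L(\mathbb P)$. This holds whether the constraints are read componentwise or in the order induced by $\mathscr K$. Hence $\mathscr L^*(\mathbb P)\le-\varepsilon<0$. ■

## References

[1] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton University Press, 2009.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Math. Program.*, vol. 99, no. 2, pp. 351–376, 2004.

[3] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, no. 2, pp. 491–531, 2012.

[4] D. Kuhn, W. Wiesemann, and A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," *Math. Program.*, vol. 130, no. 1, pp. 177–209, 2011.

[5] M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn, "A scenario approach for estimating the suboptimality of linear decision rules in two-stage robust optimization," in *50th IEEE Conf. on Decision and Control and European Control Conf.*, 2011.

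[6] A. Beck and A. Ben-Tal, "Duality in robust optimization: Primal worst equals dual best," *Operat. Res. Letters*, vol. 37, no. 1, pp. 1–6, 2009.

[7] B. L. Gorissen, H. Blanc, D. den Hertog, and A. Ben-Tal, "Deriving robust and globalized robust solutions of uncertain linear programs with general convex uncertainty sets," *Operat. Res.*, vol. 62, no. 3, pp. 672–679, 2014.

[8] J. Zhen, D. Kuhn, and W. Wiesemann, "A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle," arXiv:2105.00760.

[9] M. A. Goberna, V. Jeyakumar, G. Li, and M. A. López, "Robust linear semi-infinite programming duality under uncertainty," *Math. Program.*, vol. 139, pp. 185–203, 2013.

[10] V. Leclère, "When is affine recourse universally exact in two-stage robust linear programs?" arXiv:2612.13389, 2026.

[11] A. Ardestani-Jaafari and E. Delage, "Linearized robust counterparts of two-stage robust optimization problems with applications in operations management," *INFORMS J. Comput.*, vol. 33, no. 3, 2021.

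[12] P. Gordan, "Ueber die Auflösung linearer Gleichungen mit reellen Coefficienten," *Math. Ann.*, vol. 6, pp. 23–28, 1873.

[13] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.
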